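# NEARLY SUBMODULAR TOUR LENGTHS: TWO EXTREMAL EXAMPLES FOR THE TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herer and Penn proved that if the tour lengths of a graph are submodular for all weights and warehouses, then they fit the family (coverage) model and are attained by a fixed visiting order. We ask what remains when the weights are fixed and submodularity is only approximate. For every $\Delta>1$ and $\varepsilon>0$ we construct two metrics with nonzero distances in $[1,\Delta]$. In the first, the tour lengths are within a factor $1+\varepsilon$ of a submodular function, yet every family model and every fixed order, even a random one, loses a factor of at least $\Delta-\varepsilon$. In the second, each inequality $T(A\cup B)+T(A\cap B)\le T(A)+T(B)$ between tour lengths holds up to a factor $1+\varepsilon$, yet every submodular function loses a factor of at least $\Delta-\varepsilon$. Treating all distances as equal loses at most $\Delta$, so both lower bounds are optimal.

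*Key words and phrases.* Submodular functions, traveling salesman problem, coverage functions, master tours, expanders.

---

We examine how much structure traveling salesman tour lengths must have when they are nearly submodular. Let $w$ be a metric on a finite set $V$, and let $v_0\in V$ be the *central warehouse*. For $S\subseteq V$, write $T(S)$ for the length of a shortest tour through $S\cup\{v_0\}$, with $T(\emptyset)=0$. A set function $f$ is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq V$. It fits the *family model* if $f(S)=\sum\{F(M):M\cap S\ne\emptyset\}$ for some numbers $F(M)\ge0$, $M\subseteq V$. Such functions, also called coverage functions, are submodular. Approximate submodularity matters in distribution planning, where Herer and Roundy [HR97] obtain good power-of-two policies from a submodular function close to $T$.

Herer and Penn [HP95] call a graph *naturally submodular* if its shortest path metric gives a submodular $T$ for all nonnegative edge weights and all warehouses. They prove that the connected graphs of this kind are the 1-sums of outerplanar graphs and copies of $K_4$. On these graphs $T$ always fits the family model, and one cyclic order induces an optimal tour of every subset. For an individual metric, such an order exists exactly in the Kalmanson case [DRW98], and $T$ is then submodular [O04]. One might hope that nearly submodular tour lengths are always explained by an approximate version of this structure.

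To state the question we define four *gaps* of $w$ and $v_0$. Each is the infimum of the numbers $\alpha$ for which the following exists.

- **submodularity:** a submodular $f$ with $T\le f\le\alpha T$.
- **family:** an $f$ that fits the family model, with $T\le f\le\alpha T$.
- **order:** a random cyclic order of $V$ that induces on every $S\cup\{v_0\}$ a tour of expected length at most $\alpha T(S)$.
- **decomposition:** a random weighted naturally submodular graph, with $V$ among its vertices, whose distances $w'$ on $V$ satisfy $w'\ge w$ always and $\mathbb E w'\le\alpha w$.

The submodularity gap is at most the family gap. The family gap is at most the decomposition gap, because by [HP95] the expected tour length in the random graph fits the family model, and it lies between $T$ and $\alpha T$. If all nonzero distances are in $[1,\Delta]$, then all four gaps are at most $\Delta$: use any order, and a star with edges of length $\Delta/2$.

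Herer [H99] showed that the submodularity gap is unbounded. On $n$ points it is $O(\log n)$ by the tree embeddings of [FRT04], as noted for Steiner trees in [GNR10]. Böhm, Byrka, Lewandowski and Marcinkowski [BBLM23] proved a matching lower bound on diamond graphs; in terms of $\Delta$ their bound is $\Omega(\log\Delta)$. The approximating functions in [GNR10] and [BBLM23] are averages over trees, so they fit the family model. General submodular functions can be far from that model [DDSSS13], but those examples are not given as tour lengths. Expanders are known to have order gap $\Omega(\log n)$ [GKSS10], [BCK10].

In Section 1 we show that the submodularity gap can be arbitrarily close to $1$ while the other three gaps are arbitrarily close to $\Delta$. The construction also gives, for each fixed $0<\theta<1$, metrics whose submodularity gap is bounded and whose other gaps are $\Omega((\log n)^\theta)$. In Section 2 we show that the submodularity gap itself can approach $\Delta$, even when each submodular inequality nearly holds. These results concern individual weight functions, whereas the characterization in [HP95] quantifies over all weights on a graph.

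Throughout, $d$ is a metric on $V$ with nonzero values in $\{1,\dots,D\}$. For $0<\theta\le1$ we put $w=d^\theta$, which is again a metric, and $\Delta=D^\theta$. Tour lengths always refer to $w$. By the triangle inequality, $T$ is monotone and subadditive. We write $P_R(U)$ for the largest size of a subset of $U$ whose pairwise $d$-distances exceed $R$, and we set $h(x)=x+\min(x,1)$.

## 1. NEARLY SUBMODULAR TOUR LENGTHS FAR FROM THE FAMILY MODEL

**Theorem 1.** *For every $0<\delta<1$ there is $c>0$ such that, for all sufficiently large even $n$, there is an $n$-point metric $d$ with $D=\lfloor c\log n\rfloor$ and the following property. For every $0<\theta<1$ and every central warehouse, the gaps of $w=d^\theta$ satisfy these bounds.*

**submodularity:** *at most $192^\theta/(1-\theta)$, and the approximating function can be taken monotone.*

**family:** *at least $(1-\delta)\Delta$.*

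**order:** *at least $(1-\delta)\Delta$.*

**decomposition:** *at least $(1-\delta)\Delta$.*

Five lemmas lead to the proof. The first reduces tour lengths to one distance scale at a time. Summing over scales after taking a power of the metric is an idea familiar from Assouad's embedding theorem [A83].

**Lemma 1.** *Let $0<\theta<1$, $C>0$ and $U=S\cup\{v_0\}$. Let $R\mapsto g_R$ be a step function on $(0,D)$ such that, for every listing $u_1,\dots,u_p$ of $U$,*

$$P_R(U)-1\le g_R\le\sum_{i<p}\min\Bigl(1,\frac{C\,d(u_i,u_{i+1})}{R}\Bigr).\tag{1}$$

*Then*

$$T(S)\le\int_0^D h(g_R)\,\theta R^{\theta-1}\,dR\le\frac{(2C)^\theta}{1-\theta}\,T(S).$$

*Proof.* If $p=1$, all three terms vanish. Suppose $p\ge2$.

For the first inequality we use the greedy tour. Start with each point of $U$ as a path. Scan the pairs in nondecreasing order of $d$, accepting a pair whenever it joins ends of two different paths. Finally close the resulting Hamiltonian path.

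After the pairs with $d\le R$ have been scanned, choose one end of each current path. The chosen ends are more than $R$ apart, since otherwise their pair would have been accepted. Thus at most $P_R(U)-1$ accepted pairs have $d>R$. The closing edge can have $d>R$ only if $P_R(U)\ge2$. The tour therefore has at most $h(P_R(U)-1)\le h(g_R)$ edges with $d>R$. Integrating this count against $\theta R^{\theta-1}dR$ gives the $w$-length of the tour, and proves the first inequality.

For the second, let $d_1,\dots,d_p$ be the $d$-lengths of the consecutive edges of an optimal tour, with $d_p$ largest. Put $x_i=Cd_i/R$, so that $g_R\le\sum_{i<p}\min(1,x_i)$. If $x_p\ge1/2$, use $h(g_R)\le g_R+1$. Otherwise use $h(g_R)\le2g_R$. In both cases

$$h(g_R)\le\sum_{i\le p}\min(1,2x_i).$$

It remains to apply, with $a=2Cd_i$, the identity

$$\int_0^\infty\min(1,a/R)\,\theta R^{\theta-1}\,dR=\frac{a^\theta}{1-\theta}.\tag{2}$$

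$\square$

We next choose the graph that defines $d$. We use Friedman's theorem [F08]: for fixed $k\ge3$ and $\eta>0$, with probability tending to one, the union of $k$ independent uniform perfect matchings on $n$ vertices has all adjacency eigenvalues but the largest bounded in absolute value by $2\sqrt{k-1}+\eta$.

**Lemma 2.** *Fix $k\ge25$, let $n$ be even and sufficiently large, and put $D=\lfloor\frac1{10}\log_k n\rfloor$. There are a $k$-regular multigraph $H$ on $n$ vertices and a spanning subgraph $H'$ with the following properties, where $e(X)$ counts the edges of $H'$ inside $X$.*

(a) *All eigenvalues of the random walk matrix of $H$ but the largest have absolute value at most $\lambda=2/\sqrt k$.*

(b) *$H'$ omits at most $n^{3/10}$ edges of $H$ and has no cycle of length at most $D$.*

(c) *If $1\le L\le D$ is an integer and $|X|\le nk^{-10L}$, then $e(X)\le(1+\frac1{2L})|X|$.*

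(d) *If $1\le r\le D/2$ is an integer, then a set with pairwise $H'$-distances greater than $2r$ has at most $2nk^{-r/2}$ vertices.*

*Proof.* Let $H$ be the union of $k$ independent uniform perfect matchings. Obtain $H'$ by deleting every edge on a cycle of length at most $D$, where two parallel edges count as a cycle. Property (a) holds with probability $1-o(1)$ by Friedman's theorem.

Specify an edge by its ends and its matching. Any $j$ specified edges on at most $n/2$ vertices are all present with probability at most $(2/n)^j$. The expected number of deleted edges is therefore at most $\sum_{\ell\le D}(2k)^\ell\le k^{2D}\le n^{1/5}$. Markov's inequality gives (b) with probability $1-o(1)$.

Sets of at most $D$ vertices induce forests in $H'$, so they satisfy (c). Let $D<s\le nk^{-10L}$ and $j=\lceil(1+\frac1{2L})s\rceil$. The probability that some $s$ vertices span at least $j$ edges of $H$ is at most

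$$\Bigl(\frac{\mathrm en}{s}\Bigr)^s\Bigl(\frac{\mathrm eks^2}{2j}\cdot\frac2n\Bigr)^j
\le\Bigl[\mathrm e^2k\Bigl(\frac{\mathrm eks}{n}\Bigr)^{1/(2L)}\Bigr]^s\le k^{-s}.$$

The sum over $s$ and $L$ is at most $Dk^{-D}=o(1)$. Fix an outcome satisfying (a), (b) and (c).

At most $4n^{3/10}k^D\le\sqrt n$ vertices lie within $H$-distance $D$ of an end of a deleted edge. From any other vertex there are at least $(k-1)^r\ge k^{r/2}$ nonbacktracking walks of length $r$ in $H'$, and by (b) they have distinct ends. The balls of radius $r$ around the points of a set as in (d) are disjoint. The set thus has at most $\sqrt n+nk^{-r/2}\le2nk^{-r/2}$ points. $\square$

For the rest of this section, $d$ is the minimum of $D$ and the distance in $H'$.

**Lemma 3.** *For every $0<R<D$ there is a monotone submodular function $\rho_R$, depending only on $\lfloor R/48\rfloor$, such that $g_R=\rho_R(U)-1$ satisfies (1) with $C=96$ for every nonempty $U\subseteq V$.*

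The construction minimizes a count of vertices minus edges over supersets, as is done with Hrushovski's predimension [Hr93]. Using expansion to truncate such a function follows the approach of Balcan and Harvey [BH18].

*Proof.* If $R<48$, take $\rho_R(U)=|U|$. Otherwise put $L=\lfloor R/48\rfloor$, so that $48L\le R\le96L$. Define

$$\varphi(X)=|X|-\Bigl(1-\frac1L\Bigr)e(X),\qquad s_0=\tfrac12nk^{-10L},\qquad \tau=\frac{s_0}{2L}.$$

Since $e$ is supermodular, $\varphi$ is submodular. By Lemma 2(c),

$$\varphi(X)\ge\frac{|X|}{2L}\quad\text{whenever }|X|\le2s_0.\tag{3}$$

We take $\rho=\rho_R$ to be

$$\rho(U)=\min\bigl(\{\tau\}\cup\{\varphi(X):U\subseteq X,\ |X|\le s_0\}\bigr).$$

**Claim 3.1.** The function $\rho$ is monotone and submodular.

*Proof.* Monotonicity is immediate. Consider sets $A$ and $B$. If $\rho(A)=\tau$, add the inequalities $\rho(A\cup B)\le\tau$ and $\rho(A\cap B)\le\rho(B)$. The case $\rho(B)=\tau$ is symmetric.

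Otherwise let $X$ and $Y$ attain the minima for $A$ and $B$. Then $\rho(A\cap B)\le\varphi(X\cap Y)$. Also $\rho(A\cup B)\le\varphi(X\cup Y)$. This holds by definition if $|X\cup Y|\le s_0$, and otherwise because (3) gives $\varphi(X\cup Y)\ge\tau$. The submodularity of $\varphi$ proves the claim.

**Claim 3.2.** For every $U$ we have $\rho(U)\ge P_R(U)$.

*Proof.* Let $Q\subseteq U$ have pairwise distances greater than $R$, and put $r=24L$. Lemma 2(d) and the inequality $k^{2L}\ge8L$ give $|Q|\le2nk^{-12L}\le\tau$.

Now let $U\subseteq X$ with $|X|\le s_0$. The function $\varphi$ is additive over the components of $H'[X]$. It suffices to show that a component $Y$ containing $j$ points of $Q$ has $\varphi(Y)\ge j$.

If $Y$ is a tree, then $\varphi(Y)=1+(|Y|-1)/L\ge1$. If it contains a cycle, then $|Y|>D\ge2L$, and $\varphi(Y)\ge1$ by (3). This settles $j\le1$.

If $j\ge2$, each of the $j$ points starts a path in $Y$ to another one. Take the first $r+1$ vertices of each such path. These sets are disjoint, since the points are more than $2r$ apart. Hence $|Y|\ge jr$, and (3) gives $\varphi(Y)\ge j$.

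**Claim 3.3.** For every listing $u_1,\dots,u_p$ of a nonempty set $U$,

$$\rho(U)\le1+\sum_{i<p}\min\bigl(1,d(u_i,u_{i+1})/L\bigr).$$

*Proof.* Call the right side $z$. Whenever $d(u_i,u_{i+1})<L$, join these two points by a shortest path in $H'$. These paths and the points of $U$ form a graph with vertex set $X$ and, say, $t$ components. The number $t-1$ is at most the number of consecutive pairs not joined. The number $|X|-t$ is at most the total length of the paths. Since $e(X)\ge|X|-t$, we obtain

$$\varphi(X)\le t+\frac{|X|-t}{L}\le z.$$

If $|X|\le s_0$, then $\rho(U)\le\varphi(X)\le z$. Otherwise the second inequality gives $z\ge|X|/L\ge\tau\ge\rho(U)$.

Since $1/L\le96/R$, the three claims prove the lemma. $\square$

We turn to the lower bounds. Put $m=D^2$. Let $W$ be the set visited by a random walk in $H$ that starts at a uniform vertex and takes $m-1$ steps. Let $I$ be the set formed by $m$ independent uniform vertices. The next lemma is a form of the standard hitting property of expander walks, which goes back to [AKS87].

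**Lemma 4.** *For every $M\subseteq V$,*

$$\Pr[W\cap M\ne\emptyset]\ge(1-\lambda)\Pr[I\cap M\ne\emptyset].$$

*Proof.* Put $\mu=|M|/n$. Let $K$ be the walk matrix, $J$ the orthogonal projection onto constant vectors, and $\Pi$ the coordinate projection onto $V\setminus M$. By Lemma 2(a),

$$-\lambda\,\mathrm{Id}\preceq K\preceq(1-\lambda)J+\lambda\,\mathrm{Id}.$$

As $\|\Pi J\Pi\|=1-\mu$, it follows that $\|\Pi K\Pi\|\le1-(1-\lambda)\mu$. With $u=\Pi\mathbf 1/\sqrt n$, which has squared norm $1-\mu$, we get

$$\Pr[W\cap M=\emptyset]=\langle u,(\Pi K\Pi)^{m-1}u\rangle\le\bigl(1-(1-\lambda)\mu\bigr)^m.$$

The function $x\mapsto1-(1-x)^m$ is concave on $[0,1]$ and vanishes at $0$. Its value at $(1-\lambda)\mu$ is therefore at least $1-\lambda$ times its value at $\mu$. $\square$

**Lemma 5.** *The family gap is at least $(1-2/\sqrt k-o(1))\Delta$, and the order gap is at least $(1-4/\sqrt k-o(1))\Delta$. Here $k$ is a fixed square, $n\to\infty$, and the error terms are uniform in $\theta$ and $v_0$.*

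*Proof.* Each step of the walk uses a uniform edge of $H$. That edge is missing from $H'$ with probability at most $n^{-7/10}$. Since $\Delta\le D$,

$$\mathbb E\,T(W)\le2\Delta+m(1+\Delta n^{-7/10})=(1+o(1))m.\tag{4}$$

Two independent uniform vertices have $d<D$ with probability at most $k^D/n\le n^{-9/10}$. Thus with probability $1-o(1)$ the $m$ points of $I$ are pairwise at $w$-distance $\Delta$. Hence $\mathbb E\,T(I)\ge(1-o(1))m\Delta$.

Suppose $f$ fits the family model and $T\le f\le\alpha T$. Multiply the inequality of Lemma 4 by $F(M)$ and sum over $M$. This gives

$$\alpha\,\mathbb E\,T(W)\ge\mathbb Ef(W)\ge(1-\lambda)\,\mathbb Ef(I)\ge(1-\lambda)\,\mathbb E\,T(I),$$

which proves the first assertion.

For the second we adapt the two-walk argument of [BCK10]. Let $S$ be the union of $k$ independent copies of $W$. By (4), $\mathbb E\,T(S)\le(1+o(1))km$. Fix a cyclic order of $V$. Cut it into $b=m\sqrt k$ arcs, containing fractions $\mu_1,\dots,\mu_b\le2/b$ of the vertices. Let $Z\le km$ count the pairs consisting of a walk and an arc that it meets. By Lemma 4,

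$$\mathbb EZ\ge k(1-\lambda)\sum_i m\mu_i\Bigl(1-\frac{m\mu_i}2\Bigr)\ge\Bigl(1-\frac3{\sqrt k}\Bigr)km.$$

With probability $1-o(1)$, all pairs of vertices from different walks are at $w$-distance $\Delta$. On this event, an arc met by $j$ walks contains at least $j-1$ consecutive pairs of $S$ at distance $\Delta$. The induced tour then has length at least $(Z-b)\Delta$, and inserting $v_0$ cannot shorten it. Its expected length is thus at least $(1-4/\sqrt k-o(1))km\Delta$.

This bound holds for every cyclic order, and hence for a random one. Comparing it with $\mathbb E\,T(S)$ finishes the proof. $\square$

*Proof of Theorem 1.* Choose a square $k$ with $5/\sqrt k\le\delta$, and put $c=1/(10\log k)$. Lemma 5 gives the **family** and **order** bounds. The **decomposition** bound follows from the **family** bound.

For the **submodularity** bound, set $g_R(S)=\rho_R(S\cup\{v_0\})-1$ and

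$$f(S)=\int_0^D h(g_R(S))\,\theta R^{\theta-1}\,dR.$$

Each $g_R$ is monotone and submodular by Lemma 3. The same is true of its truncation $\min(g_R,1)$, and therefore of $f$. Lemma 1 with $C=96$ gives $T\le f\le\frac{192^\theta}{1-\theta}T$. $\square$

**Corollary 1.** *The following hold for every choice of central warehouse.*

(i) *For all $\Delta>1$ and $\varepsilon>0$, some metric with nonzero distances in $[1,\Delta]$ has submodularity gap at most $1+\varepsilon$, and its other three gaps are at least $\Delta-\varepsilon$.*

(ii) *For $0<\varepsilon\le1$ and large even $n$, some $n$-point metric has submodularity gap at most $1+\varepsilon$, and its other gaps are $\Omega((\log n)^{\varepsilon/10})$.*

(iii) *For $0<\theta<1$ and large even $n$, some $n$-point metric has submodularity gap at most $192/(1-\theta)$, and its other gaps are $\Omega((\log n)^\theta)$.*

*Proof.* For (i), fix $\delta\le\varepsilon/\Delta$ and take $\theta=\log\Delta/\log D$, which tends to $0$ as $n$ grows. For (ii) and (iii), take $\delta=1/2$. In (ii), the choice $\theta=\varepsilon/10$ gives $192^\theta/(1-\theta)\le\mathrm e^{0.64\varepsilon}\le1+\varepsilon$. $\square$

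All four gaps are always $O(\log n)$ by [FRT04], so the exponent in (iii) approaches the largest possible value. We do not determine the best exponent in (ii).

## 2. TOUR LENGTHS FAR FROM EVERY SUBMODULAR FUNCTION

For small $\theta$, every metric $d^\theta$ satisfies the ultrametric inequality up to a factor $2^\theta$. One might suspect that this alone accounts for the submodularity bound of Theorem 1. It does make each submodular inequality nearly true, but it places no useful bound on the gap.

**Theorem 2.** *Let $D=2^t$ with $t\ge1$, let $0<\delta<1$, and let $N$ be sufficiently large in terms of $D$ and $\delta$. On $V=(\mathbb Z/2D\mathbb Z)^N$, let $d$ be the maximum over the coordinates of the cyclic distance. For every central warehouse, $w=d^\theta$ has the following properties.*

**inequality:** *If $0<\theta<1$, then for all $A,B\subseteq V$,*

$$T(A\cup B)+T(A\cap B)\le\frac{4^\theta}{(1-\theta)^2}\bigl(T(A)+T(B)\bigr).$$

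**gap:** *If $0<\theta\le1$, then the submodularity gap is at least $(1-\delta)\Delta$.*

For $\theta=1$, this is the shortest path metric of a graph with unit lengths, namely a strong power of a cycle. Its submodularity gap therefore tends to its diameter as $N\to\infty$.

**Lemma 6.** *The **inequality** property holds for every metric $d$.*

*Proof.* We may assume $v_0\notin A\cup B$. Put $\beta=2^\theta/(1-\theta)$. For $S\subseteq V\setminus\{v_0\}$ and $U=S\cup\{v_0\}$, let

$$\Phi(S)=\int_0^Dh(P_R(U)-1)\,\theta R^{\theta-1}\,dR.$$

The numbers $g_R=P_R(U)-1$ satisfy (1) with $C=1$. Indeed, between two listed points more than $R$ apart, the terms of the sum add up to at least $1$. Hence $T\le\Phi\le\beta T$ by Lemma 1.

Order $V$ with $v_0$ first and the points of $A\cap B$ next. For $x\in S$, let $a_S(x)$ be the $d$-distance from $x$ to the nearest earlier point of $U$. Define

$$r(S)=\max_{x\in U}d(v_0,x),\qquad \Gamma(S)=r(S)^\theta+\sum_{x\in S}a_S(x)^\theta.$$

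For $x\in A\cap B$, the value $a_S(x)$ is the same for $S=A$, $B$, $A\cap B$ and $A\cup B$. For any $x$, enlarging $S$ cannot increase $a_S(x)$. Also $r(A\cup B)=\max(r(A),r(B))$ and $r(A\cap B)\le\min(r(A),r(B))$. Therefore

$$\Gamma(A\cup B)+\Gamma(A\cap B)\le\Gamma(A)+\Gamma(B).\tag{5}$$

We compare $\Gamma$ with $\Phi$. The points with $a_S(x)>R$, together with $v_0$, are pairwise more than $R$ apart. Moreover, $r(S)>R$ implies $P_R(U)\ge2$. Integration gives $\Gamma\le\Phi$.

Conversely, join each $x\in S$ to a nearest earlier point of $U$. Delete from this tree the edges of $d$-length at least $R/2$. A remaining component of $d$-length $\ell$ can be traversed by a walk of length $2\ell$. It thus contains at most $1+2\ell/R$ points pairwise more than $R$ apart. Summing over the components gives

$$P_R(U)-1\le\sum_{x\in S}\min(1,2a_S(x)/R).$$

Furthermore, $P_R(U)=1$ when $R\ge2r(S)$. Identity (2) now gives $\Phi\le\beta\Gamma$.

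We have shown that $T\le\beta\Gamma$ and $\Gamma\le\beta T$. Together with (5), these prove the lemma. $\square$

To bound the gap we average over random configurations, in the spirit of [IMM08] and [BBLM23]. We double the diameter of a configuration repeatedly, while its submodular cost per point barely increases.

Fix an integer $q\ge2$. Put $k_j=q^{j+1}$, $p_0=1$ and $p_{j+1}=p_j/k_j$.

**Definition.** For $0\le j\le t$, a *$j$-pattern* is the following random vector with $k_j$ entries in $\mathbb Z/2D\mathbb Z$. Set all entries equal to one uniform value, called the *base*. Then, with probability $p_j$, add $\pm2^j$ to one uniformly chosen entry, with a uniform sign. All choices are independent. Let $X^j$ be a sequence of $k_j$ points of $V$ whose $N$ coordinates are given by independent $j$-patterns.

The law of $X^j$ is invariant under permutations of its points.

**Lemma 7.** *For $0\le j<t$ there are jointly distributed sequences $Y\in V^{k_j-1}$ and $X=(x_1,\dots,x_{k_{j+1}})$ such that $X$ has the law of $X^{j+1}$ and, for each $i$, $(Y,x_i)$ has the law of $X^j$.*

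*Proof.* It suffices to construct one coordinate and repeat the construction independently. Draw a $j$-pattern with base $a$, and let $Y$ consist of all its entries but the last. There are two cases.

1. If the last entry was not changed, set every $x_i=a$.
2. If it was changed to $a+s$, where $s=\pm2^j$, set one uniformly chosen $x_i$ equal to $a-s$ and all the others equal to $a+s$.

The second case has probability $p_j/k_j=p_{j+1}$. In that case $X$ has base $a+s$, which is uniform and independent of $s$, and one entry is changed by $-2s$. In the first case $X$ is constant with a uniform value. Thus $X$ is a $(j+1)$-pattern.

Now fix $i$. In the first case $(Y,x_i)$ equals the original pattern. In the second, all entries of $Y$ equal $a$, and $x_i-a$ is $\pm2^j$ with a uniform sign independent of $a$. In each case $(Y,x_i)$ has the same conditional law as the original pattern. $\square$

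*Proof of Theorem 2.* By Lemma 6, only the **gap** property remains. Let $f$ be submodular with $T\le f\le\alpha T$. We may assume that $f$ is monotone. Indeed, $S\mapsto\min_{S'\supseteq S}f(S')$ is submodular, as one sees by taking the union and intersection of two minimizers, and it obeys the same bounds because $T$ is monotone. Note that $f(\emptyset)=0$.

We evaluate $f$ and $T$ on a sequence by taking its set of entries. Write $f(x\mid Y)=f(Y\cup\{x\})-f(Y)$, and put $a_j=\mathbb Ef(X^j)/k_j$.

Insert the points of $X^j$ one at a time. By monotonicity, submodularity and permutation invariance, the expected increments of $f$ are nonincreasing. Their average is $a_j$, so the last is at most $a_j$. For the sequences of Lemma 7, this says that $\mathbb Ef(x_i\mid Y)\le a_j$ for every $i$. Also $\mathbb Ef(Y)\le k_ja_j$ by monotonicity. Hence

$$k_{j+1}a_{j+1}=\mathbb Ef(X)\le\mathbb Ef(Y)+\sum_i\mathbb Ef(x_i\mid Y)\le(k_j+k_{j+1})a_j.$$

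It follows that

$$a_t\le(1+1/q)^t\,a_0.\tag{6}$$

The points of $X^0$ are pairwise within distance $1$. Thus $T(X^0)\le q+2\Delta$, and $a_0\le\alpha(1+2D/q)$. Choose $q$ so large that

$$(1+1/q)^t(1+2D/q)\le1+\delta/2.$$

Two specified points of $X^t$ differ by $D$ in each coordinate with probability at least $p_t/k_t$, independently over the coordinates. For large $N$, with probability at least $1-\delta/2$, all pairs of $X^t$ are therefore at $w$-distance $\Delta$. On this event $T(X^t)\ge k_t\Delta$. Thus $a_t\ge(1-\delta/2)\Delta$, and (6) gives

$$\alpha\ge\frac{1-\delta/2}{1+\delta/2}\,\Delta\ge(1-\delta)\Delta.\qquad\square$$

**Corollary 2.** *For all $\Delta>1$ and $\varepsilon>0$ there is a metric with nonzero distances in $[1,\Delta]$ such that, for every central warehouse, the submodularity gap is at least $\Delta-\varepsilon$, although*

$$T(A\cup B)+T(A\cap B)\le(1+\varepsilon)\bigl(T(A)+T(B)\bigr)\quad\text{for all }A,B\subseteq V.$$

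*Proof.* Choose $D=2^t$ so large that $\theta=\log\Delta/\log D$ is less than $1$ and satisfies $4^\theta/(1-\theta)^2\le1+\varepsilon$. Apply Theorem 2 with $\delta\le\varepsilon/\Delta$. $\square$

## REFERENCES

[AKS87] M. Ajtai, J. Komlós, and E. Szemerédi, *Deterministic simulation in LOGSPACE*, Proc. 19th ACM Symposium on Theory of Computing, 1987, 132–140.

[A83] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France **111** (1983), 429–448.

[BH18] M.-F. Balcan and N. J. A. Harvey, *Submodular functions: learnability, structure, and optimization*, SIAM J. Comput. **47** (2018), 703–754.

[BCK10] A. Bhalgat, D. Chakrabarty, and S. Khanna, *Optimal lower bounds for universal and differentially private Steiner trees and TSPs*, arXiv:1011.3770.

[BBLM23] M. Böhm, J. Byrka, M. Lewandowski, and J. Marcinkowski, *Submodularity gaps for selected network design and matching problems*, arXiv:2305.10935.

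[DRW98] V. G. Deineko, R. Rudolf, and G. J. Woeginger, *Sometimes travelling is easy: the master tour problem*, SIAM J. Discrete Math. **11** (1998), 81–93.

[DDSSS13] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh, *On the approximation of submodular functions*, arXiv:1304.4948.

[FRT04] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci. **69** (2004), 485–497.

[F08] J. Friedman, *A proof of Alon's second eigenvalue conjecture and related problems*, Mem. Amer. Math. Soc. **195** (2008), no. 910.

[GKSS10] I. Gorodezky, R. D. Kleinberg, D. B. Shmoys, and G. Spencer, *Improved lower bounds for the universal and a priori TSP*, Proc. APPROX 2010, 178–191.

[GNR10] A. Gupta, V. Nagarajan, and R. Ravi, *Robust and MaxMin optimization under matroid and knapsack uncertainty sets*, arXiv:1012.4962.

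[H99] Y. T. Herer, *Submodularity and the traveling salesman problem*, European J. Oper. Res. **114** (1999), 489–508.

[HP95] Y. T. Herer and M. Penn, *Characterizations of natural submodular graphs: a polynomially solvable class of the TSP*, Proc. Amer. Math. Soc. **123** (1995), 673–679.

[HR97] Y. Herer and R. Roundy, *Heuristics for a one-warehouse multiretailer distribution problem with performance bounds*, Oper. Res. **45** (1997), 102–115.

[Hr93] E. Hrushovski, *A new strongly minimal set*, Ann. Pure Appl. Logic **62** (1993), 147–166.

[IMM08] N. Immorlica, M. Mahdian, and V. S. Mirrokni, *Limitations of cross-monotonic cost-sharing schemes*, ACM Trans. Algorithms **4** (2008), Article 24.

[O04] Y. Okamoto, *Traveling salesman games with the Monge property*, Discrete Appl. Math. **138** (2004), 349–369.
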